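# The Sum Theorem for Maximal Monotone Operators with Ample Domains

Claude

*Autonomous unpublished manuscript*

*"Occasionally it happens that we seek the solution under insufficient hypotheses or in an incorrect sense, and for this reason do not succeed,"* Hilbert remarked in 1900.

Rockafellar's sum problem has proved to be such a case, and we ask what size of domain can take the place of reflexivity. We show that in any Banach space a transversal sum of two maximal monotone operators is maximal if both convexified domains contain one *ample* set. A special case is that their intersection, plus a weakly compact set, has nonempty interior. This includes both the reflexive theorem and the theorem for domains with interior. In separable spaces $C_0(\Omega)$ we determine exactly which bounded closed convex sets force maximality when they lie in both domains. The unit ball of a closed subspace $V$ does so if and only if $C_0(\Omega)/V$ is reflexive. In $\ell_1$ a reflexive quotient is not enough.

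*Keywords:* Maximal monotone operators, sum theorem, Fitzpatrick function, nonreflexive spaces, normal compactness, spaces of continuous functions

## 1. Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B_X$. We write $\sigma_C(x^*):=\sup_{x\in C}\langle x,x^*\rangle$ for the *support function* of $C$, $N_C$ for its *normal cone*, and $\operatorname{cl}^*$ for weak-star closure. For $w=(x,x^*)$ and $v=(y,y^*)$ in $X\times X^*$, and a function $h$ on that space, put
$$q(w):=\langle x,x^*\rangle,\qquad [w,v]:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad h^@(w):=\sup_v\{[w,v]-h(v)\}.$$
The *Fitzpatrick function* of a monotone operator $T$ is
$$\mathcal F_T(w):=\sup\{[w,v]-q(v): v\in\operatorname{graph}T\}.$$
We denote by $\Delta(T)$ the projection of $\operatorname{dom}\mathcal F_T$ on $X$. It is convex and contains $\operatorname{dom}T$.

Two operators $S,T$ are *transversal* if $\bigcup_{\lambda>0}\lambda(\operatorname{conv}\operatorname{dom}S-\operatorname{conv}\operatorname{dom}T)$ is a closed subspace. This holds in particular when
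$$0\in\operatorname{core}(\operatorname{conv}\operatorname{dom}S-\operatorname{conv}\operatorname{dom}T).\tag{1}$$

The central result of Borwein's paper [2, Theorem 4.2 and Corollary 4.4], which goes back to Rockafellar [13], is that (1) makes the sum of two maximal monotone operators maximal when $X$ is reflexive. Reflexivity can be dropped if both domains have interior, or relative interior [3, 16, 18]. It can also be dropped under various structural assumptions on the operators [16, 17, 20]. It cannot be dropped altogether: Yang [19] has given counterexamples in every space containing $c_0$ or $\ell_1$, and Boţ [5] has simplified the construction.

Our aim is a single condition on the size of the common domain that accounts for the reflexive case and the interior case, and reaches beyond both. It is the notion of an *ample* set (Definition 2.5). We prove the following.

- In every Banach space, a transversal sum of maximal monotone operators $S,T$ is maximal if $\Delta(S)\cap\Delta(T)$ contains an ample set (Theorem 4.1). It suffices that this intersection, plus some weakly compact set, have nonempty interior (Corollary 4.2).
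- Let $C$ be a nonempty bounded closed convex subset of $C_0(\Omega)$, with $\Omega$ locally compact and second countable. All transversal sums of maximal monotone operators whose domains contain $C$ are maximal *if and only if* $C$ is ample. This happens exactly when every weak-star null sequence with $\sigma_C(x_n^*)\to0$ is weakly null (Theorem 5.4).
- This sequential condition is necessary in every Banach space (Theorem 5.3), but is not sufficient in $\ell_1$ (Theorem 6.2).

Only maximality is extended. The surjectivity assertion in [2, Theorem 4.2(a)] fails in every nonreflexive space, by James' theorem.

Section 2 introduces ample sets. Section 3 contains the iteration on which the positive results rest, and Section 4 derives the sum theorem. Section 5 treats the converse, and Section 6 gives limiting examples.

## 2. Ample Sets

### 2.1. Tools from Convex Analysis

**Proposition 2.1 ([8, 14]).** *Let $T$ be maximal monotone and $\mathcal G_T:=\mathcal F_T^@$. Then $\mathcal G_T\ge\mathcal F_T\ge q$ and $\mathcal G_T^@=\mathcal F_T$. Each of $\mathcal F_T,\mathcal G_T$ equals $q$ exactly on the graph of $T$.*

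For functions on $X\times X^*$ let
$$(f\,\square_2\,g)(x,x^*):=\inf\{f(x,s^*)+g(x,t^*):s^*+t^*=x^*\},$$
and let $P_X$ be the projection on $X$.

**Theorem 2.2 (Simons–Zălinescu, [15, Section 4]).** *Let $f,g$ be proper, convex and lower semicontinuous on $X\times X^*$, with $f\,\square_2\,g>-\infty$. Suppose that $\bigcup_{\lambda>0}\lambda(P_X\operatorname{dom}f-P_X\operatorname{dom}g)$ is a closed subspace. Then $(f\,\square_2\,g)^@=f^@\,\square_2\,g^@$, and the infimum on the right is attained.*

### 2.2. Mazur Functions

Mazur's lemma is false for the weak-star topology. We single out the functions, not necessarily convex, for which a one-sided form of it survives.

**Definition 2.3.** A Lipschitz function $\psi:X^*\to\mathbb R$ is a *Mazur function* if
$$\inf_A\psi=\inf_{\operatorname{cl}^*A}\psi\qquad\text{for every convex }A\subset X^*.\tag{2}$$

**Lemma 2.4.**

(a) *It suffices to verify (2) for bounded convex sets.*

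(b) *If $K\subset X$ is nonempty and weakly compact, then $\sigma_K$ is a Mazur function.*

(c) *Let $\psi$ be a Mazur function and $t>0$. If $\rho$ is convex, Lipschitz and weak-star continuous on bounded sets, then $t\psi+\rho$ is a Mazur function.*

**Proof.** (a) Suppose $\psi\ge\alpha$ on a convex set $A$. By Zorn's lemma there is a maximal convex set $A'\supset A$ on which $\psi\ge\alpha$. The set $\bigcup_n\operatorname{cl}^*(A'\cap nB_{X^*})$ is convex and $\psi\geq\alpha$ on it, so it equals $A'$. By the Krein–Šmulian theorem $A'$ is weak-star closed.

(b) The function $\sigma_K$ is continuous in the Mackey topology $\tau(X^*,X)$. In that topology the closure of a convex set is its weak-star closure.

(c) Let $A$ be bounded and convex, $x^*\in\operatorname{cl}^*A$ and $\varepsilon>0$. Then $x^*$ lies in the weak-star closure of the convex set $A\cap\{\rho<\rho(x^*)+\varepsilon\}$. Apply (2) to this set, and then use (a). $\square$

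**Definition 2.5.** A nonempty bounded closed convex set $C\subset X$ is *ample* if there are $r>0$ and a Mazur function $\psi$ with
$$r\|x^*\|\le\sigma_C(x^*)+\psi(x^*)\qquad\text{for all }x^*\in X^*.$$

By Lemma 2.4(c), if $C$ is ample then so is $x+tC$ for all $x\in X$ and $t>0$.

**Proposition 2.6.** *A bounded closed convex set $C$ is ample if $C+K$ has nonempty interior for some weakly compact set $K$.*

**Proof.** If $x+rB_X\subset C+K$, then $r\|\cdot\|\le\sigma_C+\sigma_{K-x}$. $\square$

Thus points are ample in a reflexive space, and balls are ample in every space.

### 2.3. Spaces of Continuous Functions

Call a nonempty bounded set $C$ *weakly normally compact* if every weak-star null sequence with $\sigma_C(x_n^*)\to0$ is weakly null. This is a weak analogue of the normal compactness conditions associated with compactly epi-Lipschitzian sets [4].

From now on $\Omega$ is a second countable locally compact Hausdorff space. Thus $C_0(\Omega)$ may be $c_0$, or $C(K)$ for a compact metric space $K$.

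**Theorem 2.7.** *Every weakly normally compact, bounded closed convex subset $C$ of $X=C_0(\Omega)$ is ample.*

**Proof.** We may assume $0\in C$. Take $(x_i)$ dense in $B_X$ and put
$$\rho(x^*):=\sum_i2^{-i}|\langle x_i,x^*\rangle|,\qquad p:=\sigma_C+\rho\ge0.$$
We identify $X^*$ with the finite signed Borel measures. We claim that there are a finite measure $\mu\ge0$ and $\delta>0$ such that, for Borel sets $E$,
$$\|x^*\|=1,\quad p(x^*)\le\delta,\quad \mu(E)<\delta\quad\Longrightarrow\quad|x^*|(E)\le\tfrac14.\tag{3}$$
Otherwise we can choose recursively unit vectors $x_n^*$ and sets $E_n$ with
$$p(x_n^*)\le1/n,\qquad\sum_{i<n}|x_i^*|(E_n)<1/n,\qquad|x_n^*|(E_n)>\tfrac14.$$
The sequence $(x_n^*)$ is weak-star null and $\sigma_C(x_n^*)\to0$, so it is weakly null. By the Dunford–Pettis theorem it is uniformly integrable with respect to $\sum_i2^{-i}|x_i^*|$. But this measure of $E_n$ tends to zero, a contradiction. This proves (3).

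Define
$$\theta_E(x^*):=|x^*|(\Omega\setminus E)-|x^*|(E),\qquad\theta:=\inf\{\theta_E:\mu(E)<\delta\}.$$
These functions are $1$-Lipschitz, and $\theta\ge-\|\cdot\|$. By (3), $\theta(x^*)\ge\frac12\|x^*\|$ whenever $p(x^*)\le\delta\|x^*\|$. Hence $\frac12\|\cdot\|\le\theta+\frac2\delta p$ everywhere, that is,
$$\tfrac\delta4\|\cdot\|\le\sigma_C+\left(\rho+\tfrac\delta2\theta\right).$$
By Lemma 2.4 it remains to verify (2) for $\theta$ and a bounded convex set $A$.

Let $x^*\in\operatorname{cl}^*A$. Since $X$ is separable, some sequence $y_n^*\in A$ converges weak-star to $x^*$. Let $\nu$ be a finite measure with respect to which $\mu$ and all $y_n^*$ are absolutely continuous. Komlós' theorem [11] says that a bounded sequence in $L_1(\nu)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function. As $A$ is convex, we may therefore assume that the densities of $y_n^*$ converge almost everywhere.

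Fix $E$ with $\mu(E)<\delta$. Egorov's theorem gives a set $G$ with $\mu(E\cup G)<\delta$ off which the densities converge uniformly. Then $y_n^*|_{\Omega\setminus G}$ converges in norm to some $z^*$, and so $y_n^*|_G\to x^*-z^*$ weak-star. Now
$$\theta(y_n^*)\le\theta_{E\cup G}(y_n^*)=\theta_E\big(y_n^*|_{\Omega\setminus G}\big)-\big\|y_n^*|_G\big\|.$$
The norm is weak-star lower semicontinuous, so
$$\limsup_n\theta(y_n^*)\le\theta_E(z^*)-\|x^*-z^*\|\le\theta_E(x^*).$$
Taking the infimum over $E$ gives $\inf_A\theta\le\theta(x^*)$. $\square$

## 3. Maximality from a Conjugate Pair

Call $(h,k)$ a *conjugate pair* if $h,k:X\times X^*\to(-\infty,+\infty]$ satisfy
$$h^@=k,\qquad k^@=h,\qquad h\ge q,\qquad k\ge q.$$
We shall drive the *gap* $h-q$ to zero. Iterations with this purpose appear in [12, 17], where the conjugate of $h$ is assumed to dominate the pairing on all of $X^*\times X^{**}$. We have no such information on the bidual. Instead we take short steps of Frank–Wolfe type [9] and allow the dual iterates not to converge. A Mazur function keeps them bounded.

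The first lemma supplies the directions.

**Lemma 3.1.** *Let $(h,k)$ be a conjugate pair, $\ell>0$ and $\kappa:=\sqrt{1+1/\ell}$. Let $w=(x,x^*)$ satisfy $h(w)\le\ell$ and $\gamma:=h(w)-q(w)>0$. Take $R\ge\max\{1,\|x\|,\|x^*\|\}$ and $\delta:=\kappa R\sqrt\gamma$. Let $W$ be the convex set of all $v=(y,y^*)$ with*
$$h(v)-[v,w]+q(w)\le\gamma/2,\qquad h(v)\le\ell,\qquad\|y-x\|\le\delta,$$
*and let $A$ be its projection on $X^*$. Then $\operatorname{cl}^*A$ meets $x^*+\delta B_{X^*}$.*

**Proof.** Suppose not. Then there is a unit vector $\xi\in X$ with $\langle\xi,y^*-x^*\rangle>\delta$ for all $y^*\in A$; if $A$ is empty, any unit vector will do. So the three inequalities defining $W$ are incompatible with $\langle\xi,y^*-x^*\rangle\le\delta$. Separation in $\mathbb R^4$ gives $s,r,\alpha,\tau\ge0$, not all zero, such that for all $v\in\operatorname{dom}h$
$$s\big(h(v)-[v,w]+q(w)-\tfrac\gamma2\big)+r\big(h(v)-\ell\big)+\alpha\|y-x\|+\tau\langle\xi,y^*-x^*\rangle\ge\beta\delta,$$
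where $\beta:=\alpha+\tau$. Taking $v=w$ yields
$$\beta\delta\le s\gamma/2.\tag{4}$$
In particular $s+r>0$, and we normalize so that $s+r=1$.

The function $\alpha\|y-x\|$ is continuous. By the sandwich theorem we may replace it by $\langle y-x,a^*\rangle$ for some $a^*$ with $\|a^*\|\le\alpha$. With $u:=(\tau\xi,a^*)$ we obtain
$$[v,sw-u]-h(v)\le sq(w)-\tfrac{s\gamma}2-r\ell-[w,u]\qquad\text{for all }v.$$
The supremum of the left side is
$$k(sw-u)\ge q(sw-u)=s^2q(w)-s[w,u]+q(u).$$
Since $q(w)\le\ell$, it follows that
$$\tfrac{s\gamma}2+r^2\ell\le-r[w,u]-q(u)\le r\beta R+\tfrac14\beta^2R^2.\tag{5}$$
Now $r\beta R\le r^2\ell+\beta^2R^2/(4\ell)$. Hence (5) and (4) give
$$\frac{s\gamma}2\le\frac{\kappa^2\beta^2R^2}4=\frac{\beta^2\delta^2}{4\gamma}\le\frac{s^2\gamma}{16}.$$
Thus $s=0$, whence $\beta=0$ and $r=1$. Then (5) reads $\ell\le0$, which is false. $\square$

**Theorem 3.2.** *Let $(h,k)$ be a conjugate pair such that $P_X\operatorname{dom}k$ contains an ample set $C$. Then $M:=\{w:h(w)=q(w)\}$ is maximal monotone.*

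**Proof.** For $w,v\in M$ we have
$$\tfrac14q(w-v)=\tfrac12h(w)+\tfrac12h(v)-q\big(\tfrac{w+v}2\big)\ge0,$$
so $M$ is monotone. Fix $\ell>0$. In the first three steps we find $w\in M$ with $q(w)\le\ell$.

*Step 1: an a priori estimate.* The set $C$ is the union of the sets
$$C_n:=\{y\in C:k(y,y^*)\le n\text{ for some }y^*\in nB_{X^*}\}.$$
By Baire's theorem some $\operatorname{cl}C_n$ has interior relative to $C$. Since $C$ is bounded and convex, $\operatorname{cl}C_n$ contains a set $C'=y_0+t(C-y_0)$ with $t>0$, and $C'$ is ample. The inequality $[w,v]\le h(w)+k(v)$ gives
$$\sigma_{C'}(x^*)\le\ell+n+n\|x\|\qquad\text{whenever }h(x,x^*)\le\ell.$$
Consequently there are a Mazur function $\psi$ and constants $a\ge1$ and $b$ such that $\psi$ is $a$-Lipschitz and
$$\Theta(x,x^*):=\psi(x^*)+a\|x\|+b\ \ge\ 1+\|x\|+\|x^*\|\qquad\text{whenever }h(x,x^*)\le\ell.\tag{6}$$

*Step 2: one move.* Let $w=(x,x^*)$ have $h(w)\le\ell$ and gap $\gamma>0$. Apply Lemma 3.1 with $R:=\Theta(w)$ to obtain $z^*\in\operatorname{cl}^*A$ with $\|z^*-x^*\|\le\delta$.

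Let $O$ be a convex weak-star open neighbourhood of $z^*$. Applying (2) to $A\cap O$, we find $(y,y^*)\in W$ with $y^*\in O$ and
$$\psi(y^*)\le\psi(z^*)+a\delta\le\psi(x^*)+2a\delta.$$
By (6), $\|y^*\|\le\Theta(y,y^*)\le R+3a\delta$. Therefore $z^*$ lies in the weak-star closure of the bounded set $A_0:=A\cap(R+3a\delta)B_{X^*}$.

Put
$$t:=\frac{\gamma}{4\delta(2R+3a\delta)}=\frac{\sqrt\gamma}{4\kappa R^2(2+3a\kappa\sqrt\gamma)}\in(0,1).\tag{7}$$
Apply (2) again, now to $(1-t)x^*+tA_0$. This gives $v=(y,y^*)\in W$ with $y^*\in A_0$ and
$$\psi((1-t)x^*+ty^*)\le\psi((1-t)x^*+tz^*)+at\delta\le\psi(x^*)+2at\delta.$$
The point $w_+=(x_+,x_+^*):=(1-t)w+tv$ satisfies
$$h(w_+)\le\ell,\qquad\|x_+-x\|\le t\delta,\qquad\Theta(w_+)\le R+3at\delta.\tag{8}$$
By the convexity of $h$, its gap $\gamma_+$ satisfies
$$\begin{aligned}\gamma_+&\le(1-t)\gamma+t\big(h(v)-[v,w]+q(w)\big)-t^2q(v-w)\\&\le(1-\tfrac t2)\gamma+t^2\delta(2R+3a\delta)=(1-\tfrac t4)\gamma.\end{aligned}\tag{9}$$

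*Step 3: convergence.* Since $-\inf h=k(0)\ge0$, there is $w_0$ with $h(w_0)\le\ell$. Iterate Step 2 from $w_0$. If some gap vanishes, we have the required point. Otherwise we obtain points $w_n=(x_n,x_n^*)$ with associated numbers $\gamma_n,R_n,t_n$.

By (9), $\sqrt{\gamma_n}-\sqrt{\gamma_{n+1}}\ge t_n\sqrt{\gamma_n}/8$. Hence $\sum_nt_n\sqrt{\gamma_n}<\infty$. By (8),
$$R_{n+1}\le R_n\big(1+3a\kappa t_n\sqrt{\gamma_n}\big),\qquad\|x_{n+1}-x_n\|\le\kappa R_nt_n\sqrt{\gamma_n}.$$
So $(R_n)$ is bounded and $(x_n)$ converges in norm to some $x$. Also $\gamma_n\downarrow0$, for otherwise (7) would keep $t_n\sqrt{\gamma_n}$ away from zero.

By (6) the sequence $(x_n^*)$ is bounded, so a subnet converges weak-star to some $x^*$. Along this subnet $q(w_n)\to q(x,x^*)$. As $h=k^@$ is norm$\times$weak-star lower semicontinuous, $h(x,x^*)\le q(x,x^*)\le\ell$, as required.

*Step 4: maximality.* For $z\in X\times X^*$ put $h_z(w):=h(w+z)-[w,z]-q(z)$, and define $k_z$ likewise. Direct calculation shows that $(h_z,k_z)$ is a conjugate pair with $\{h_z=q\}=M-z$. Moreover $P_X\operatorname{dom}k_z$ contains a translate of $C$. Steps 1–3 therefore give $\inf_{m\in M}q(m-z)\le0$ for every $z$, which says that $\mathcal F_M\ge q$. Also $\mathcal F_M\le h^@=k$, because $h=q$ on $M$.

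We finish as in Voisei's criterion [16]. Let $z$ be monotonically related to $M$, so that $\mathcal F_M(z)\le q(z)$. For $w\in\operatorname{dom}k$ and $0<t<1$,
$$q(z+t(w-z))\le\mathcal F_M(z+t(w-z))\le(1-t)q(z)+tk(w).$$
Subtracting $q(z)$, dividing by $t$ and letting $t\downarrow0$ gives $[z,w]-k(w)\le q(z)$. Hence $h(z)\le q(z)$ and $z\in M$. $\square$

## 4. The Sum Theorem in General Banach Space

We can now prove the main result.

**Theorem 4.1.** *Let $X$ be any Banach space and let $S,T$ be transversal maximal monotone operators on $X$. If $\Delta(S)\cap\Delta(T)$ contains an ample set, then $S+T$ is maximal monotone.*

**Proof.** Put $h:=\mathcal G_S\,\square_2\,\mathcal G_T$ and $k:=\mathcal F_S\,\square_2\,\mathcal F_T$. Then $h\ge k\ge q$ and $P_X\operatorname{dom}k=\Delta(S)\cap\Delta(T)$.

By maximality, the values of $T$ are invariant under adding functionals that annihilate $\operatorname{dom}T-\operatorname{dom}T$. Hence $\Delta(T)$ lies in the closed affine hull of $\operatorname{dom}T$. Also $\operatorname{conv}\operatorname{dom}T\subset P_X\operatorname{dom}\mathcal G_T\subset\Delta(T)$, and the same holds for $S$. So transversality gives the hypothesis of Theorem 2.2 both for $(\mathcal F_S,\mathcal F_T)$ and for $(\mathcal G_S,\mathcal G_T)$.

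It follows that $(h,k)$ is a conjugate pair and that the infimum defining $h$ is attained. By Proposition 2.1, $\{h=q\}$ is the graph of $S+T$. Now apply Theorem 3.2. $\square$

**Corollary 4.2.** *Let $S,T$ be transversal maximal monotone operators on a Banach space. Suppose that*
$$\operatorname{int}\big(K+(\Delta(S)\cap\Delta(T))\big)\ne\emptyset$$
*for some weakly compact set $K$. Then $S+T$ is maximal monotone.*

**Proof.** Let $D_n$ consist of those $x\in nB_X$ for which there are $s^*,t^*\in nB_{X^*}$ with $\mathcal F_S(x,s^*)\le n$ and $\mathcal F_T(x,t^*)\le n$. These sets are convex, they are closed by weak-star compactness, and their union is $\Delta(S)\cap\Delta(T)$. Each $D_n+K$ is closed, so one of them has interior by Baire's theorem. Apply Proposition 2.6 and Theorem 4.1. $\square$

In a reflexive space we may take $K=B_X$, and we recover [2, Theorem 4.2(b) and Corollary 4.4]. The choice $K=\{0\}$ recovers the theorem for domains with interior [3]. On a product $Y\times Z$ with $Y$ reflexive, it suffices that some bounded part of $\Delta(S)\cap\Delta(T)$ project onto a set with interior in $Z$. When $S=\partial f$ one may use $\operatorname{dom}f$ in place of $\Delta(S)$, since $\mathcal F_{\partial f}(x,x^*)\le f(x)+f^*(x^*)$.

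Ampleness is needed only relative to the closed affine hull.

**Corollary 4.3.** *Let $S,T$ be transversal maximal monotone operators. Suppose that, after a translation, $\Delta(S)\cap\Delta(T)$ lies in a closed subspace $V$ and contains an ample subset of the Banach space $V$. Then $S+T$ is maximal monotone.*

**Proof.** The functions $h,k$ in the proof of Theorem 4.1 are infinite off $V\times X^*$. Being mutually conjugate, they depend on $x^*$ only through $x^*|_V$. So they induce a conjugate pair on $V\times V^*$. By Theorem 3.2 there is a maximal monotone set $M\subset V\times V^*$ with
$$\operatorname{graph}(S+T)=\{(x,x^*):x\in V,\ (x,x^*|_V)\in M\}.$$
Let $(z,z^*)$ be monotonically related to this graph. Adding elements of $V^\perp$ to $x^*$ shows that $z\in V$, and then $(z,z^*|_V)\in M$. $\square$

Under Rockafellar's qualification, a hypothesis on one operator is enough.

**Corollary 4.4.** *Let $T$ be maximal monotone and suppose that $\Delta(T)$ contains an ample set $C$. Then $S+T$ is maximal monotone for every maximal monotone $S$ with $\operatorname{dom}T\cap\operatorname{int}\operatorname{dom}S\ne\emptyset$. In consequence $T$ is of type (FPV), and $\operatorname{cl}\operatorname{dom}T$ is convex.*

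**Proof.** Take $x\in\operatorname{dom}T\cap\operatorname{int}\operatorname{dom}S$. For small $t>0$ the ample set $x+t(C-x)$ lies in $\Delta(S)\cap\Delta(T)$, so Theorem 4.1 applies. The last two assertions follow from the case where $S$ is a normal cone, by [14, Theorems 44.1 and 44.2]. $\square$

## 5. A Converse

Let us say that a nonempty bounded closed convex set $C$ *guarantees the sum theorem* if $S+T$ is maximal monotone for all transversal maximal monotone $S,T$ with $C\subset\operatorname{dom}S\cap\operatorname{dom}T$.

Our counterexamples borrow their plan from Yang [19] and Boţ [5]. Infinitely many triangular blocks, of the kind introduced by Gossez [10], force the domain to omit a hyperplane. To keep a prescribed set inside the domain we use bounded nonlinear blocks.

### 5.1. Assembling Blocks

**Lemma 5.1.** *Let $C\subset X$ be nonempty and bounded, and let $e\ne0$. For $k\ge1$ let $\sigma_k\ge0$ be a continuous sublinear function on $X$ with $\sigma_k(\pm e)=0$. Let $A_k:X\to\partial\sigma_k(0)$ be monotone and norm to weak-star continuous, with*
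$$\langle x,A_kx\rangle\ge\sigma_k(x)-4^{-k-1}\qquad\text{for all }x.$$
*Put $U_n:=A_1+\dots+A_n$ and $p_n:=\sum_{k>n}\sigma_k$. Suppose that $p_0$ is bounded on $C$ and that*
$$\operatorname{dist}\big(0,\,U_nx+\partial p_n(0)\big)\to\infty\qquad\text{for every }x\in X.\tag{10}$$
*Then there are a maximal monotone $T$ and a closed half-space $H$ such that $C\subset\operatorname{dom}T\cap\operatorname{int}H$ and $T+N_H$ is not maximal.*

**Proof.** Each $p_n$ is lower semicontinuous, sublinear and invariant under translation along $e$. All values of $A_k$ and $\partial p_n$ annihilate $e$. Choose $e^*$ with $\langle e,e^*\rangle=1$, and an affine function $d$ with linear part $e^*$ such that $d\ge1$ on $C$. Put $\beta:=1+\sup_Cp_0$, $G_0:=C\times\{\beta e^*\}$, and for $n\ge1$
$$G_n:=\{(y,\,U_ny+w^*-2^{-n}e^*):d(y)=-2^{-n},\ w^*\in\partial p_n(y)\}.$$
Each $G_n$ is monotone. It is nonempty, as we see by taking $y\in\mathbb Re$.

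*The union is monotone.* Let $m>n\ge1$. A point of $G_m$ has the form $(z,U_nz+z^*-2^{-m}e^*)$, where
$$z^*\in\partial p_n(0),\qquad\langle z,z^*\rangle\ge p_n(z)-4^{-n-1}.$$
For a point of $G_n$ as displayed above, this gives $\langle y-z,w^*-z^*\rangle\ge-4^{-n-1}$. The terms in $e^*$ contribute $(2^{-n}-2^{-m})^2\ge4^{-n-1}$, and $U_n$ is monotone. So $G_n\cup G_m$ is monotone.

Next, $t^*:=U_ny+w^*$ lies in $\partial p_0(0)$ and satisfies $\langle y,t^*\rangle\ge-1$. Hence for $x\in C$
$$\langle x-y,(\beta+2^{-n})e^*-t^*\rangle\ge\beta-p_0(x)-1\ge0.$$

Let $T$ be any maximal monotone extension of $\bigcup_{n\ge0}G_n$.

*The domain of $T$ omits $\{d=0\}$.* Suppose that $x^*\in T(x)$ and $d(x)=0$. Test monotonicity against the points of $G_1$ with $y\in\mathbb Re$, for which $w^*$ ranges over all of $\partial p_1(0)$. This shows $p_1(x)<\infty$.

By (10) there is $m\geq1$ such that $x^*-\langle e,x^*\rangle e^*$ is outside the weak-star closed convex set $U_mx+\partial p_m(0)$. Separate them by a vector $v\in X$. All the functionals involved annihilate $e$, so we may take $\langle v,e^*\rangle=0$. By continuity of $U_m$ there is then $\rho>0$ with
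$$\langle v,U_m(x+\rho v)\rangle+p_m(v)<\langle v,x^*\rangle.\tag{11}$$

Fix $n>m$ and let $y_n:=x+\rho v-2^{-n}e\in\operatorname{dom}p_n$. There are $y^i\to y_n$ and $w_i^*\in\partial p_n(y^i)$ with $\langle y^i-y_n,w_i^*\rangle\to0$. This is a result of [1]. To obtain it, apply the Brøndsted–Rockafellar theorem [6] to an $\varepsilon$-subgradient $z^*$ at $y_n$, in the equivalent norm $\|\cdot\|+|\langle\cdot,z^*\rangle|$, and let $\varepsilon\downarrow0$. After translating $y^i$ along $e$ we may assume $d(y^i)=-2^{-n}$. Then
$$0\le\langle y^i-x,\,U_ny^i+w_i^*-2^{-n}e^*-x^*\rangle.$$
We have $\langle y^i-x,w_i^*\rangle\le\rho\,p_n(v)+o(1)$, and $\langle v,A_ky_n\rangle\le\sigma_k(v)$ for $m<k\le n$. Letting $i\to\infty$ therefore gives
$$0\le\rho\big(\langle v,U_my_n\rangle+p_m(v)-\langle v,x^*\rangle\big)+4^{-n}+2^{-n}\langle e,x^*\rangle.$$
For large $n$ this contradicts (11).

Finally let $H:=\{d\ge0\}$. Then $T+N_H$ is the restriction of $T$ to $\{d>0\}$. It omits $G_1$, so $T$ is a proper monotone extension of it. $\square$

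### 5.2. Weak Normal Compactness Is Necessary

We use the following triangular identity. If $(a_j)\in\ell_1$, then
$$\sum_ja_j\sum_{i\le j}a_i=\tfrac12\Big(\sum_ja_j\Big)^2+\tfrac12\sum_ja_j^2.\tag{12}$$

**Lemma 5.2.** *Let $(x_j^*)$ be bounded, $\sigma(x):=\sup_j\langle x,x_j^*\rangle$ and $\varepsilon>0$. There is a norm continuous monotone map $Ax=\sum_j\lambda_j(x)x_j^*$ on $X$, with $\lambda_j(x)\ge0$ and $\sum_j\lambda_j(x)=1$, such that $\langle x,Ax\rangle\ge\sigma(x)-\varepsilon$.*

**Proof.** Put $L_0:=0$ and
$$L_j(x):=\max\Big\{0,\ 1-\varepsilon^{-1}\big(\sigma(x)-\max_{i\le j}\langle x,x_i^*\rangle\big)\Big\},\qquad\lambda_j:=L_j-L_{j-1}.$$
The $\lambda_j$ are continuous, nonnegative and sum to $1$. Hence $x\mapsto(\lambda_j(x))_j$ is continuous into $\ell_1$. Moreover
$$\langle x,x_j^*\rangle-\varepsilon L_j(x)\le\sigma(x)-\varepsilon,$$
with equality when $\lambda_j(x)>0$. This gives the asserted lower bound. It also gives, for all $x$ and $y$,
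$$\sum_j\big(\lambda_j(x)-\lambda_j(y)\big)\big(\langle x,x_j^*\rangle-\varepsilon L_j(x)\big)\ge0.$$
Interchanging $x$ and $y$, adding, and using (12), we get $\langle x-y,Ax-Ay\rangle\ge0$. $\square$

**Theorem 5.3.** *Let $C$ be a nonempty bounded subset of any Banach space, and suppose that $C$ is not weakly normally compact. Then there are a maximal monotone $T$ and a closed half-space $H$ such that $C\subset\operatorname{dom}T\cap\operatorname{int}H$ and $T+N_H$ is not maximal.*

**Proof.** Take a weak-star null sequence $(x_j^*)$ with $\sigma_C(x_j^*)\to0$ that is not weakly null. Fix $e,e^*$ with $\langle e,e^*\rangle=1$. Subtracting the norm null sequence $\langle e,x_j^*\rangle e^*$, we may assume $\langle e,x_j^*\rangle=0$. After passing to a subsequence, $\sigma_C(x_j^*)\le2^{-j}$ and some $x^{**}$ satisfies $\langle x^{**},x_j^*\rangle>1$ for all $j$.

Now use Goldstine's theorem and weak-star convergence alternately. We obtain a further subsequence and vectors $z_N\in\|x^{**}\|B_X$ with
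$$\langle z_N,x_j^*\rangle>1\quad(j\le N),\qquad|\langle z_N,x_j^*\rangle|\le2^{-j}\quad(j>N).$$

Let $\sigma_k$ and $A_k$ be given by Lemma 5.2 for the sequence $(x_j^*)_{j\ge k}$ and $\varepsilon=4^{-k-1}$. Then $\sigma_k\ge0$, since the sequence is weak-star null. Also $\sigma_k(\pm e)=0$, and $\sigma_k\le2^{-k}$ on $C$ and at each $-z_N$. Thus $\langle z_N,w^*\rangle\ge-1$ for all $w^*\in\partial p_n(0)$. On the other hand $\liminf_N\langle z_N,A_kx\rangle\ge1$ for all $k$ and $x$. Consequently
$$\|x^{**}\|\,\|U_nx+w^*\|\ge n-1.$$
This gives (10), and Lemma 5.1 applies. $\square$

**Theorem 5.4.** *Let $\Omega$ be second countable, locally compact and Hausdorff. For a nonempty bounded closed convex set $C\subset C_0(\Omega)$ the following are equivalent.*

(a) *$C$ guarantees the sum theorem.*

(b) *$T+N_H$ is maximal monotone for every maximal monotone $T$ and closed half-space $H$ with $C\subset\operatorname{dom}T\cap\operatorname{int}H$.*

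(c) *$C$ is weakly normally compact.*

(d) *$C$ is ample.*

**Proof.** Clearly (a) implies (b). The implications (b) $\Rightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (a) are Theorems 5.3, 2.7 and 4.1. $\square$

**Corollary 5.5.** *Let $V$ be a closed subspace of $X=C_0(\Omega)$, with $\Omega$ as above. Then $B_V$ guarantees the sum theorem if and only if $X/V$ is reflexive.*

**Proof.** We have $\sigma_{B_V}=\operatorname{dist}(\cdot,V^\perp)$. So $B_V$ is weakly normally compact exactly when weak-star null sequences in $V^\perp=(X/V)^*$ are weakly null. Since $X/V$ is separable, this is equivalent to weak sequential compactness of its dual ball, and hence to reflexivity. $\square$

## 6. Limiting Examples

We first show that Theorem 4.1 reaches further than Corollary 4.2.

**Example 6.1.** Let $Q:C[0,1]\to\ell_2$ send a function to its sequence of Rademacher coefficients. By Khintchine's inequality $Q^*$ is an isomorphic embedding, so $Q$ is onto. By Corollary 5.5 and Theorem 5.4, the unit ball of $\ker Q$ is ample.

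Let $E$ be a dense $\sigma$-compact subspace of $\ell_2$. Then $D:=Q^{-1}(E)$ is a dense proper subspace of $C[0,1]$ that contains an ample set. Weakly convergent sequences in $C[0,1]$ converge in $L_2$, so $Q(K)$ is norm compact for every weakly compact $K$. Thus $Q(D+K)$ is $\sigma$-compact. As $Q$ is open, $D+K$ has empty interior for every such $K$. $\square$

Next we show that Theorem 5.4 and Corollary 5.5 depend on the ambient space.

**Theorem 6.2.** *There is a closed subspace $V\subset\ell_1$, with $\ell_1/V$ isomorphic to $\ell_2$, such that $B_V$ is weakly normally compact but does not guarantee the sum theorem.*

**Proof.** Let $(g_j)$ list, infinitely often, each finitely supported vector of $B_{\ell_2}$ with rational coordinates. Arrange that $g_1=0$ and that $g_j$ is supported in $\{1,\dots,j\}$. The map $Qx:=\sum_jx_jg_j$ takes $\ell_1$ onto $\ell_2$; let $V:=\ker Q$. As in Corollary 5.5, $B_V$ is weakly normally compact. We construct blocks for Lemma 5.1 with $e=e_1$, where $(e_j)$ is the unit vector basis of $\ell_1$.

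Fix $R\ge1$ and $\eta>0$. For a nonnegative array $\lambda=(\lambda_{mj})_{m,j\ge1}$ with summable rows, write
$$L_{mj}:=\sum_{i\le j}\lambda_{mi},\qquad c_m:=\sum_i\lambda_{mi},\qquad\tau_{mj}:=c_m-L_{mj}.$$
Let $\Lambda$ be the convex set of such arrays with
$$\|c\|_2\le R,\qquad\sum_{m\le j}\tau_{mj}^2\le\eta^2\quad\text{for all }j.$$
Define $\Phi\lambda\in\ell_\infty$ by $(\Phi\lambda)_j:=\sum_mg_j(m)L_{mj}$. Then $\|\Phi\lambda\|\le R$ and $\|\Phi\lambda-Q^*c\|\le\eta$. So $\sigma(x):=\sup_{\lambda\in\Lambda}\langle x,\Phi\lambda\rangle$ is continuous, sublinear and nonnegative, and
$$\sigma(\pm e_1)=0,\qquad\sigma\le\eta\text{ on }B_V,\qquad\sigma(-e_j)=0\text{ whenever }g_j\ge0.\tag{13}$$

Call $\lambda\in\Lambda$ an *equilibrium at $x\in\ell_1$* if
$$\langle x,\Phi\lambda'-\Phi\lambda\rangle+\sum_{m,j}2^{-m}(2R-L_{mj})(\lambda'_{mj}-\lambda_{mj})\le0\qquad\text{for all }\lambda'\in\Lambda.\tag{14}$$

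*Equilibria exist.* Give $\Lambda$ the topology of $\ell_1$-convergence in each row. The left side of (14) is jointly continuous in $(\lambda,\lambda')$, affine in $\lambda'$, and zero on the diagonal. The set $\Lambda_J$ of arrays in $\Lambda$ that vanish beyond column $J$ is compact and convex. So Ky Fan's inequality [7] gives $\lambda^J\in\Lambda_J$ satisfying (14) for all $\lambda'\in\Lambda_J$.

Take $\lambda=\lambda^J$ and $i<J$. Form $\lambda'$ by moving, in every row, all the mass beyond column $i$ to column $i$. Then $\lambda'\in\Lambda_J$. The $j$th coordinate of $\Phi\lambda'-\Phi\lambda$ vanishes for $j<i$ and has modulus at most $\eta$ otherwise. Hence (12) and (14) give
$$\tfrac12\sum_m2^{-m}\tau_{mi}^2\le\sum_m2^{-m}\sum_{j>i}\lambda_{mj}(L_{mj}-L_{mi})\le\eta\sum_{j\ge i}|x_j|.$$
Thus the tails of each row are small uniformly in $J$, and a subsequence of $(\lambda^J)$ converges in $\Lambda$. Since $\bigcup_J\Lambda_J$ is dense in $\Lambda$, the limit is an equilibrium.

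*They define a monotone map.* Let $\lambda,\lambda'$ be equilibria at $x,x'$. Adding the two inequalities (14) and using (12) gives
$$\langle x-x',\Phi\lambda-\Phi\lambda'\rangle\ge\tfrac12\sum_{m,j}2^{-m}(\lambda_{mj}-\lambda'_{mj})^2.$$
So the equilibrium $\lambda(x)$ is unique, and its entries are continuous in $x$. The map $Ax:=\Phi\lambda(x)$ is therefore monotone and norm to weak-star continuous, with values in $\partial\sigma(0)$. By (14),
$$\langle x,Ax\rangle\ge\sigma(x)-2R^2.$$

*At an equilibrium $\|c\|_2=R$.* Suppose that $\|c\|_2<R$. By dominated convergence there is $m$ with $\sum_{m'}\tau_{m'j}^2\le\eta^2/4$ for all $j\ge m$. For any $i$, adding $t:=\min\{\eta/2,\,R-\|c\|_2\}$ to the entry $(m,i)$ then produces some $\lambda'\in\Lambda$. For this $\lambda'$ the left side of (14) is at least
$$t\Big(2^{-m}R-\sum_{j\ge i}|x_j|\Big),$$
which is positive for large $i$. This contradiction proves the claim. Each nonnegative vector in our list recurs infinitely often, so it follows that
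$$\sup\{(Ax)_j:g_j\ge0\}=R.\tag{15}$$

Now take $R=k$ and $\eta=2^{-k}$, and set $\sigma_k:=\sigma$ and $A_kx:=A(2k^24^{k+1}x)$. Then $\langle x,A_kx\rangle\ge\sigma_k(x)-4^{-k-1}$, and $p_0\le1$ on $B_V$. By (13), every $A_kx$ and every $w^*\in\partial p_n(0)$ is nonnegative at each coordinate $j$ with $g_j\ge0$. Hence (15) gives $\|U_nx+w^*\|\ge n$, and Lemma 5.1 applies. $\square$

## 7. Conclusion

Consider the following properties of a nonempty bounded closed convex set $C$ in a Banach space:

(i) $C+K$ has interior for some weakly compact $K$;

(ii) $C$ is ample;

(iii) $C$ guarantees the sum theorem;

(iv) $C$ is weakly normally compact.

We have shown that each implies the next. In separable spaces $C_0(\Omega)$ the last three are equivalent. In $C[0,1]$, (ii) does not imply (i), and in $\ell_1$, (iv) does not imply (iii).

These conditions concern only the size of the domains. They do not subsume the sum theorems that rest on the structure of the operators, such as those in [16, 17, 20]. We leave two questions open.

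1. Does (iii) imply (ii) in every separable Banach space?
2. In which spaces besides $C_0(\Omega)$ does (iv) imply (ii)? Separable $C^*$-algebras are natural candidates.

## References

[1] J. M. Borwein: A note on ε-subgradients and maximal monotonicity, Pacific J. Math. 103 (1982) 307–314.

[2] J. M. Borwein: Maximal monotonicity via convex analysis, J. Convex Analysis 13 (2006) 561–586.

[3] J. M. Borwein: Maximality of sums of two maximal monotone operators in general Banach space, Proc. Amer. Math. Soc. 135 (2007) 3917–3924.

[4] J. M. Borwein, Y. Lucet, B. Mordukhovich: Compactly epi-Lipschitzian convex sets and functions in normed spaces, J. Convex Analysis 7 (2000) 375–393.

[5] R. I. Boţ: Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator, arXiv:2609.13906 (2026).

[6] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965) 605–611.

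[7] K. Fan: A minimax inequality and applications, in: Inequalities III, Academic Press, New York (1972) 103–113.

[8] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988) 59–65.

[9] M. Frank, P. Wolfe: An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956) 95–110.

[10] J.-P. Gossez: On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972) 88–92.

[11] J. Komlós: A generalization of a problem of Steinhaus, Acta Math. Acad. Sci. Hungar. 18 (1967) 217–229.

[12] M. Marques Alves, B. F. Svaiter: Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, J. Convex Analysis 15 (2008) 693–706.

[13] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

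[14] S. Simons: From Hahn–Banach to Monotonicity, 2nd ed., Lecture Notes in Mathematics 1693, Springer (2008).

[15] S. Simons, C. Zălinescu: Fenchel duality, Fitzpatrick functions and maximal monotonicity, J. Nonlinear Convex Anal. 6 (2005) 1–22.

[16] M. D. Voisei: The sum and chain rules for maximal monotone operators, Set-Valued Anal. 16 (2008) 461–476.

[17] M. D. Voisei, C. Zălinescu: Strongly-representable monotone operators, J. Convex Analysis 16 (2009) 1011–1033.

[18] M. D. Voisei, C. Zălinescu: Maximal monotonicity criteria for the composition and the sum under weak interiority conditions, Math. Program. 123 (2010) 265–283.

[19] W. Yang: Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification, arXiv:2609.10487 (2026).

[20] L. Yao: Maximality of the sum of the subdifferential operator and a maximally monotone operator, arXiv:1406.7664 (2014).
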